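# A SHORT PROOF OF A CORRECTED ERROR ESTIMATE FOR THE OPTIMAL CONTROL OF QUASILINEAR MAGNETOSTATIC FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Yousept's a priori error estimate for the edge element approximation of a quasilinear $H(\operatorname{curl})$-elliptic control problem with divergence-free controls. That theorem assumes quadratic growth of the objective and regularity of the optimal state. We show by a counterexample that it is false as printed. Its proof also needs the regularity hypothesis, uniformly in the mesh size, at the Helmholtz projections of the discrete optimal controls. With this correction, we give a short proof based on two orthogonal projections. It uses no derivatives of the control-to-state operator, no optimality system, and no regularity of optimal controls. The rate is at least the one originally claimed, and the control region need not be nonmagnetic or simply connected. The corrected hypothesis holds automatically if the reluctivity is Lipschitz in space and takes its vacuum value near the boundary.

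**Key words.** optimal control, quasilinear magnetostatics, edge elements, Helmholtz projection, quadratic growth, error estimates

**AMS subject classifications.** 49M25, 35Q60, 65N30

## 1. Introduction

The reluctivity $\nu$ of a ferromagnetic material varies with the magnetic induction. As a result, the vector potential $y$ generated by a stationary current $u$ solves a quasilinear system:

$$
\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=u \ \text{ in }\Omega,\qquad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\Gamma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron with connected boundary $\Gamma$. The current is confined to a Lipschitz polyhedron $\Omega_c$ with $\overline{\Omega}_c\subset\Omega$. Given $y_d\in L^2(\Omega)$ and $\kappa>0$, we consider the problem

$$
\min\ \frac12\int_\Omega|y-y_d|^2\,dx+\frac\kappa2\int_{\Omega_c}|u|^2\,dx \tag{P}
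$$

subject to (1.1), $\operatorname{div}u=0$ in $\Omega_c$, and $u\cdot n=0$ on $\partial\Omega_c$.

Yousept [12] discretized the state and the control by lowest order Nédélec elements. The main theorem of that work [12, Theorem 5.8] asserts that

$$
\|\bar u-\bar u_h\|_{L^2(\Omega_c)}\le c\,h^{\frac{1+2\epsilon}{4}},\qquad \epsilon=\min\{\sigma,\sigma_c\}, \tag{1.2}
$$

for discrete optimal controls $\bar u_h$ converging to an optimal control $\bar u$. The numbers $\sigma,\sigma_c\in(0,1/2]$ are regularity exponents of $\Omega$ and $\Omega_c$. The hypotheses include quadratic growth at $\bar u$ and $\operatorname{curl}G(\bar u)\in H(\operatorname{curl})$, where $G$ is the control-to-state operator.

*This statement cannot be proved exactly as printed.* The step [12, (5.39)] needs a finite element error bound for the state $G(P\bar u_h)$, where $P$ is the Helmholtz projection. The lemma invoked there concerns only $G(\bar u)$. Theorem 5.1 below shows that the printed hypotheses guarantee no fixed positive order of convergence, even on cubes. We therefore impose the regularity hypothesis at both places where the original argument uses it: at $\bar u$ and, uniformly in $h$, at $P\bar u_h$. With this one correction we prove (1.2), with $\sigma$ in place of $\epsilon$.

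The proof in [12] passes through the Gâteaux differentiability of the continuous and discrete state operators, two optimality systems, interior regularity of the adjoint state, higher regularity of $\bar u$, and a bound for $\operatorname{curl}\bar u_h$. Two observations replace all these steps.

1. The $L^2$-projection of a control onto the edge element space leaves its discrete state unchanged and does not increase its cost. Hence the approximation error of $\bar u$ never has to be estimated.
2. Removing the gradient part $g=\bar u_h-P\bar u_h$ lowers the control cost by exactly $\frac\kappa2\|g\|^2$, while it moves the discrete state by at most $ch^{1/2+\sigma_c}\|g\|$. Young's inequality absorbs the second effect into the first, so no derivative of $\bar u_h$ has to be bounded.

The remaining ingredients are known. Comparing objective values under quadratic growth is the strategy of [12] itself, and it is used for nonsmooth problems by Meyer and Thoma [7] and by Holtmannspötter and Rösch [6]. Lemma 3.4 is a Céa–Strang estimate for monotone operators; compare Scheurer [10] and Egger, Engertsberger, and Radu [4]. The interpolation argument in Lemma 3.5 is the classical one behind [5, Lemma 4.5] and [8, Lemma 7.6]. We apply it to the test function instead of the control. Slow Galerkin convergence caused by rough coefficients was exhibited in one dimension by Babuška and Osborn [3]. Our counterexample transfers this effect to a control problem whose optimal state is smooth. For later work on edge elements in linear magnetostatic and Maxwell control problems, see [9, 11, 13]. We know of no other proof or correction of (1.2).

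Section 2 fixes the setting, and section 3 contains the complete proof of the error estimate. The last two sections concern the corrected hypothesis. Section 4 verifies it for a class of materials, and section 5 gives the counterexample.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and we extend controls by zero outside $\Omega_c$. Scalar and vector function spaces share the same symbols, and spaces without a stated domain refer to $\Omega$. The norm of $H(\operatorname{curl})$ is $\|\cdot\|_{\operatorname{curl}}$. Generic constants $c>0$ do not depend on $h$.

The following part of [12, Assumption 2.1] is in force throughout.

*Assumption 2.1.* The function $\nu:\Omega\times[0,\infty)\to\mathbb R$ is Carathéodory. There are constants $0<\underline\nu<\nu_0\le\overline\nu$ such that, for almost every $x$ and all $s\neq t$,

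$$
\underline\nu\le\nu(x,s)\le\nu_0,\qquad \underline\nu\le\frac{\nu(x,s)s-\nu(x,t)t}{s-t}\le\overline\nu .
$$

**Lemma 2.2.** *For almost every $x$ and all $\xi,\eta\in\mathbb R^3$, the function $F(x,\xi)=\nu(x,|\xi|)\xi$ satisfies*

$$
(F(x,\xi)-F(x,\eta))\cdot(\xi-\eta)\ge\underline\nu|\xi-\eta|^2,\qquad |F(x,\xi)-F(x,\eta)|\le\overline\nu|\xi-\eta| .
$$

This standard fact is proved in the appendix.

By [2, Proposition 3.7 and Theorem 2.17], there are $\sigma,\sigma_c\in(0,1/2]$ such that

$$
\begin{aligned}
H_0(\operatorname{curl})\cap H(\operatorname{div}),\ \ H(\operatorname{curl})\cap H_0(\operatorname{div})&\hookrightarrow H^{1/2+\sigma}(\Omega),\\
H(\operatorname{curl};\Omega_c)\cap H_0(\operatorname{div};\Omega_c)&\hookrightarrow H^{1/2+\sigma_c}(\Omega_c).
\end{aligned} \tag{2.1}
$$

The exponent of a convex domain is $1/2$. In particular,

$$
Z=\{y\in H_0(\operatorname{curl}) : y\perp\nabla H_0^1(\Omega)\}
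$$

is compactly embedded in $L^2(\Omega)$. Since $\Gamma$ is connected, $\|y\|\le c\|\operatorname{curl}y\|$ on $Z$; see [2, section 3].

Put $\langle A(y),v\rangle=(F(\cdot,\operatorname{curl}y),\operatorname{curl}v)$. By Lemma 2.2, $A$ is Lipschitz on $H_0(\operatorname{curl})$ and strongly monotone on $Z$. A Lipschitz, strongly monotone operator from a Hilbert space to its dual has a Lipschitz inverse [14, Theorem 25.B]. Thus every $u\in L^2(\Omega_c)$ has a unique state $G(u)\in Z$ with

$$
\langle A(G(u)),v\rangle=(u,v)\qquad\forall v\in Z. \tag{2.2}
$$

The operator $G$ is Lipschitz and $G(0)=0$. Problem (P) is the minimization of

$$
f(u)=\tfrac12\|G(u)-y_d\|^2+\tfrac\kappa2\|u\|^2\quad\text{over}\quad U^{feas}=\{u\in L^2(\Omega_c): u\perp\nabla H^1(\Omega_c)\}.
$$

"Optimal" always means globally optimal. For $u\in U^{feas}$, both sides of (2.2) vanish on $\nabla H_0^1(\Omega)$, so (2.2) holds for all $v\in H_0(\operatorname{curl})$. We denote by $P$ the orthogonal projection of $L^2(\Omega_c)$ onto $U^{feas}$. Its kernel is $\nabla H^1(\Omega_c)$.

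## 3. Finite element analysis

### 3.1. Discretization of (P)

As in [12], let $\{\mathcal T_h\}$ be a shape-regular, quasi-uniform family of tetrahedral meshes of $\Omega$ that resolve $\Omega_c$. We assume $h\le1$. Let $V_h\subset H_0(\operatorname{curl})$ and $U_h\subset H(\operatorname{curl};\Omega_c)$ be the lowest order edge element spaces of Nédélec's first family. Let $\Theta_h\subset H_0^1(\Omega)$ and $\Theta_{c,h}\subset H^1(\Omega_c)$ be the continuous piecewise linear spaces. Then

$$
\nabla\Theta_h\subset V_h,\qquad\nabla\Theta_{c,h}\subset U_h,\qquad V_h|_{\Omega_c}\subset U_h. \tag{3.1}
$$

Set

$$
Z_h=\{y_h\in V_h:y_h\perp\nabla\Theta_h\},\qquad U_h^{feas}=\{u_h\in U_h:u_h\perp\nabla\Theta_{c,h}\}.
$$

We use two textbook tools. The first is the discrete Poincaré–Friedrichs inequality $\|y_h\|\le c\|\operatorname{curl}y_h\|$ on $Z_h$ [5, Theorem 4.7]. It makes $A$ strongly monotone on $Z_h$, uniformly in $h$. Hence

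$$
G_h(u)\in Z_h,\qquad\langle A(G_h(u)),v_h\rangle=(u,v_h)\quad\forall v_h\in Z_h
$$

defines uniformly Lipschitz operators $G_h$ on $L^2(\Omega_c)$ with $G_h(0)=0$. Eliminating the multipliers from the mixed formulations of [12] gives exactly $G$ and $G_h$. The discrete problem is

$$
\min_{u_h\in U_h^{feas}}f_h(u_h):=\tfrac12\|G_h(u_h)-y_d\|^2+\tfrac\kappa2\|u_h\|^2. \tag{P$_h$}
$$

It has a solution because $f_h$ is continuous and coercive.

The second tool is the Nédélec interpolant $N_h$ on $\Omega$ or $\Omega_c$; see [1, Proposition 5.6] and [8, Chapter 5, in particular Theorem 5.41]. For $\tau\in(0,1/2]$, it is defined on curl-conforming fields $v$ for which $v$ and $\operatorname{curl}v$ are elementwise in $H^{1/2+\tau}$. It reproduces edge element functions and preserves vanishing tangential traces. It maps a gradient $\nabla\eta$ in its domain to the gradient of the nodal interpolant of $\eta$. It satisfies

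$$
\|v-N_hv\|_{\operatorname{curl}}\le ch^{1/2+\tau}\big(\|v\|_{H^{1/2+\tau}(\Omega)}+\|\operatorname{curl}v\|_{H^{1/2+\tau}(\Omega)}\big) \tag{3.2}
$$

and, if $\operatorname{curl}v$ is piecewise constant,

$$
\|v-N_hv\|_{L^2(\Omega_c)}\le ch^{1/2+\tau}\big(\|v\|_{H^{1/2+\tau}(\Omega_c)}+\|\operatorname{curl}v\|_{L^2(\Omega_c)}\big). \tag{3.3}
$$

Finally, let $\pi_h$ be the $L^2(\Omega_c)$-projection onto $U_h$, and put

$$
d_h(u)=\inf_{v_h\in V_h}\|G(u)-v_h\|_{\operatorname{curl}},\qquad |g|_h=\sup_{0\ne v_h\in V_h}\frac{(g,v_h)}{\|v_h\|_{\operatorname{curl}}}.
$$

### 3.2. Error estimate

*Assumption 3.1.* Along a sequence $h\to0$, optimal controls $\bar u_h$ of (P$_h$) converge in $L^2(\Omega_c)$ to an optimal control $\bar u$ of (P). There are $r,\rho>0$ such that

$$
f(\bar u)+\tfrac r2\|u-\bar u\|^2\le f(u)\qquad\text{for all }u\in U^{feas}\text{ with }\|u-\bar u\|\le\rho. \tag{3.4}
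$$

Convergent sequences of this kind always exist; see Corollary 3.7.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, for all sufficiently small $h$,*

$$
\|\bar u-\bar u_h\|^2\le c\big(d_h(\bar u)+d_h(P\bar u_h)+h^{1+2\sigma_c}\big). \tag{3.5}
$$

*Suppose in addition that*

$$
\operatorname{curl}G(\bar u)\in H(\operatorname{curl}),\qquad\limsup_{h\to0}\|\operatorname{curl}G(P\bar u_h)\|_{\operatorname{curl}}<\infty. \tag{R}
$$

*Then, for all sufficiently small $h$,*

$$
\|\bar u-\bar u_h\|\le ch^{\frac{1+2\sigma}{4}}. \tag{3.6}
$$

*In particular, (1.2) holds, and the order is $1/2$ whenever $\Omega$ is convex.*

*Remark 3.3.* Condition (R) holds if $\operatorname{curl}G(u)$ is bounded in $H(\operatorname{curl})$ for feasible $u$ near $\bar u$. The hypotheses of [12, Theorem 5.8] are Assumptions 2.1 and 3.1, the first half of (R), and the following conditions, none of which we need:

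- (a) $\nu(x,s)\to\nu_0$ as $s\to\infty$.
- (b) $\nu(x,\cdot)\in C^1(0,\infty)$ and $F(x,\cdot)\in C^1(\mathbb R^3)$, and $\nabla_\xi F$ is uniformly bounded.
- (c) $\nu=\nu_0$ on a Lipschitz domain $D$ with $\overline\Omega_c\subset D\subset\Omega$.
- (d) $\Omega_c$ is simply connected.

We prepare the proof with three lemmas.

**Lemma 3.4.** *For all $u\in U^{feas}$ and $w\in L^2(\Omega_c)$,*

$$
\|G(u)-G_h(w)\|_{\operatorname{curl}}\le c\big(d_h(u)+|u-w|_h\big).
$$

*Proof.* Let $z_h$ be the $H(\operatorname{curl})$-orthogonal projection of $G(u)$ onto $V_h$. Testing its definition with $\nabla\Theta_h$ shows that $z_h\in Z_h$. Hence $v_h=G_h(w)-z_h$ lies in $Z_h$, and

$$
\begin{aligned}
c\|v_h\|_{\operatorname{curl}}^2&\le\langle A(G_h(w))-A(z_h),v_h\rangle\\
&=(w-u,v_h)+\langle A(G(u))-A(z_h),v_h\rangle
\le\big(|u-w|_h+\overline\nu\,d_h(u)\big)\|v_h\|_{\operatorname{curl}}.
\end{aligned}
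$$

The triangle inequality gives the claim. ∎

**Lemma 3.5.**

(i) *If $u\in U^{feas}$, then $\pi_hu\in U_h^{feas}$ and $|u-\pi_hu|_h=0$.*

(ii) *If $u_h\in U_h^{feas}$, then $g=u_h-Pu_h$ satisfies $|g|_h\le ch^{1/2+\sigma_c}\|g\|$.*

*Proof.* Part (i) follows from (3.1), because $u-\pi_hu\perp U_h$.

For (ii), note that $g$ is orthogonal to $U^{feas}$. It is also orthogonal to $\nabla\Theta_{c,h}$, since both $u_h$ and $Pu_h$ are. Given $v_h\in V_h$, write $v_h|_{\Omega_c}=v+\nabla\eta$ with $v\in U^{feas}$. The field $v$ is divergence-free with zero normal trace, and $\operatorname{curl}v=\operatorname{curl}v_h$ is piecewise constant in $\Omega_c$. By (2.1),

$$
\|v\|_{H^{1/2+\sigma_c}(\Omega_c)}\le c\|v_h\|_{\operatorname{curl}}.
$$

We may thus apply $N_h$ to the decomposition and obtain $v_h|_{\Omega_c}=N_hv+\nabla\eta_h$ with $\eta_h\in\Theta_{c,h}$. The two orthogonality relations and (3.3) give

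$$
(g,v_h)=(g,N_hv-v)\le ch^{1/2+\sigma_c}\|g\|\,\|v_h\|_{\operatorname{curl}}.\qquad∎
$$

**Lemma 3.6.** *Any optimal controls $\bar u$ of (P) and $\bar u_h$ of (P$_h$) satisfy*

$$
f(P\bar u_h)-f(\bar u)+\tfrac\kappa4\|\bar u_h-P\bar u_h\|^2\le c\big(d_h(\bar u)+d_h(P\bar u_h)+h^{1+2\sigma_c}\big). \tag{3.7}
$$

*Proof.* Comparison with the zero control gives $\|\bar u\|,\|\bar u_h\|\le\kappa^{-1/2}\|y_d\|$. All states below therefore lie in a fixed ball of $L^2(\Omega)$, on which $y\mapsto\frac12\|y-y_d\|^2$ is Lipschitz.

Since $\|\pi_h\bar u\|\le\|\bar u\|$, Lemmas 3.4 and 3.5(i) give

$$
f_h(\bar u_h)\le f_h(\pi_h\bar u)\le f(\bar u)+c\,d_h(\bar u).
$$

Put $g=\bar u_h-P\bar u_h$. Since $\|\bar u_h\|^2=\|P\bar u_h\|^2+\|g\|^2$, Lemmas 3.4 and 3.5(ii) give

$$
f(P\bar u_h)+\tfrac\kappa2\|g\|^2\le f_h(\bar u_h)+c\,d_h(P\bar u_h)+ch^{1/2+\sigma_c}\|g\|.
$$

Add these inequalities and use $ch^{1/2+\sigma_c}\|g\|\le\frac\kappa4\|g\|^2+\frac{c^2}\kappa h^{1+2\sigma_c}$. ∎

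*Proof of Theorem 3.2.* By orthogonality,

$$
\|\bar u-\bar u_h\|^2=\|\bar u-P\bar u_h\|^2+\|\bar u_h-P\bar u_h\|^2.
$$

In particular, (3.4) applies to $u=P\bar u_h$ for small $h$. Inserting it into (3.7) bounds both terms on the right, which proves (3.5).

Now assume (R), and let $u\in\{\bar u,P\bar u_h\}$. The fields $G(u)\in H_0(\operatorname{curl})$ and $\operatorname{curl}G(u)\in H_0(\operatorname{div})$ are divergence-free and, for small $h$, uniformly bounded in $H(\operatorname{curl})$. By (2.1) and (3.2), $d_h(u)\le ch^{1/2+\sigma}$. Since $h^{1+2\sigma_c}\le h\le h^{1/2+\sigma}$, estimate (3.6) follows from (3.5). ∎

### 3.3. Convergence

The same inequality recovers the convergence result [12, Theorem 5.5], again without optimality conditions.

**Corollary 3.7.** *Under Assumption 2.1, (P) has an optimal control. Every sequence of optimal controls $\bar u_h$ of (P$_h$) with $h\to0$ has a subsequence that converges in $L^2(\Omega_c)$ to an optimal control of (P).*

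*Proof.* Strong monotonicity gives $\|G(u)-G(w)\|_{\operatorname{curl}}\le c\|u-w\|_{Z^*}$, and the natural map $L^2(\Omega_c)\to Z^*$ is compact. So $G$ maps weakly convergent sequences to strongly convergent ones. The direct method then yields an optimal control $\bar u$.

By (3.2) and density, the distance from $y\in H_0(\operatorname{curl})$ to $V_h$ tends to zero, uniformly for $y$ in compact sets. The states $G(P\bar u_h)$ form a precompact set, so the right-hand side of (3.7) tends to zero. Thus $\bar u_h-P\bar u_h\to0$ and $f(P\bar u_h)\to f(\bar u)$.

Along a subsequence, $P\bar u_h$ converges weakly to some $u^*\in U^{feas}$, which is optimal by weak lower semicontinuity. Both the objective values and the tracking terms converge to those of $u^*$. Hence $\|P\bar u_h\|\to\|u^*\|$, and the convergence is strong. ∎

## 4. Regularity

For the following materials, (R) is automatic. For them, Theorem 3.2 therefore contains [12, Theorem 5.8] exactly as printed. The proof is Nirenberg's difference quotient method.

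**Proposition 4.1.** *In addition to Assumption 2.1, suppose that $|\nu(x,s)-\nu(x',s)|\le\Lambda|x-x'|$ for all $x,x'\in\Omega$ and $s\ge0$. Suppose also that $\nu(x,\cdot)=\nu_0$ for $x$ outside a compact set $K\subset\Omega$. Then*

$$
\|\operatorname{curl}G(u)\|_{\operatorname{curl}}\le c\|u\|\qquad\forall u\in U^{feas}.
$$

*Proof.* Put $y=G(u)$, $B=\operatorname{curl}y$, and $H=F(\cdot,B)$. Compactly supported fields satisfy $\|\nabla w\|^2=\|\operatorname{curl}w\|^2+\|\operatorname{div}w\|^2$. Applied to cutoffs of $y$, this gives $\|y\|_{H^1(O)}\le c_O\|u\|$ for every open $O\Subset\Omega$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$. Let $\partial^t$ be a coordinate difference quotient with small step $t$. Set $w=\zeta^2\partial^ty$ and $X=\|\zeta\partial^tB\|$. Then

$$
\operatorname{curl}w=\zeta^2\partial^tB+2\zeta\nabla\zeta\times\partial^ty,\qquad\operatorname{div}w=2\zeta\nabla\zeta\cdot\partial^ty,
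$$

so $\|\nabla w\|\le c(X+\|u\|)$. Testing the state equation with $-\partial^{-t}w$ gives

$$
(\partial^tH,\operatorname{curl}w)\le c\|u\|(X+\|u\|).
$$

By Lemma 2.2 and the Lipschitz condition,

$$
\partial^tH\cdot\partial^tB\ge\underline\nu|\partial^tB|^2-\Lambda|B||\partial^tB|,\qquad|\partial^tH|\le\overline\nu|\partial^tB|+\Lambda|B|.
$$

Consequently $\underline\nu X^2\le c\|u\|(X+\|u\|)$, and $X\le c\|u\|$ uniformly in $t$. This bounds $B$ in $H^1$ on a neighborhood of $K$. On $\Omega\setminus K$ we have $\operatorname{curl}B=u/\nu_0$. ∎

## 5. A counterexample

We now show that the second half of (R) cannot simply be omitted. Let

$$
\Omega_c=(-1,1)^3,\qquad D=(-2,2)^3,\qquad\Omega=(-3,3)^3,\qquad\nu_0=1,
$$

and fix any mesh family as in section 3.1. For this geometry, (1.2) predicts the order $1/2$.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there are a target $y_d\in C_c^\infty(\Omega)$, a number $\kappa>0$, a reluctivity $\nu$, and mesh sizes $h_n\to0$ with the following properties.*

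(i) *Assumption 2.1 and conditions (a)–(d) of Remark 3.3 hold.*

(ii) *The unique optimal control is $\bar u=0$, and (3.4) holds on all of $U^{feas}$. In particular, $\operatorname{curl}G(\bar u)=0\in H(\operatorname{curl})$.*

(iii) *Every choice of discrete optimal controls satisfies $\bar u_h\to\bar u$, but $\|\bar u-\bar u_{h_n}\|\ge ch_n^\gamma$ for all large $n$.*

We first construct a linear problem with slow Galerkin convergence. Put $\alpha=\gamma/4$. Let $\beta_j(t)=\lfloor2^jt\rfloor\bmod2$ be the $j$th binary digit of $t$, and define

$$
\varphi(t)=\lambda\sum_{j\ge1}2^{-\alpha j}\beta_j(t),\qquad\lambda=\frac{2^\alpha-1}4,\qquad\Phi(x)=\varphi(x_1)+\varphi(x_2).
$$

Set $a=1$ in $D$ and $a=1-\Phi$ in $\Omega\setminus D$. Then $1/2\le a\le1$. Write

$$
\mathfrak a(y,v)=(a\operatorname{curl}y,\operatorname{curl}v).
$$

Choose a field $m\in C_c^\infty(\Omega_c)$ with $\int m\,dx\ne0$, and put $u_0=\operatorname{curl}m\in U^{feas}$. Let $z\in Z$ and $z_h\in Z_h$ solve

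$$
\mathfrak a(z,v)=(u_0,v)\quad\forall v\in H_0(\operatorname{curl}),\qquad\mathfrak a(z_h,v_h)=(u_0,v_h)\quad\forall v_h\in V_h. \tag{5.1}
$$

These solutions exist by the Lax–Milgram lemma on $Z$ and $Z_h$, because $u_0$ annihilates gradients. The $z_h$ are bounded in $H(\operatorname{curl})$. By Céa's lemma, $e_h:=\mathfrak a(z-z_h,z-z_h)^{1/2}$ tends to zero.

**Lemma 5.2.** *For all sufficiently small $h$, we have $e_h\ge ch^\alpha$.*

*Proof.* *Step 1: the unit cube.* We have $\varphi(t+\frac12)-\varphi(t)=\lambda2^{-\alpha}$ on $(0,\frac12)$ and $\varphi(t+\frac14)-\varphi(t)=\lambda2^{-2\alpha}$ on $(0,\frac14)$. Since $\alpha\ne1$, the function $\varphi$ is not almost everywhere affine. Thus $\varphi''\ne0$ as a distribution on $(0,1)$.

With $Q_0=(0,1)^3$, consider the seminorm

$$
N(b)=\sup\Big\{\int_{Q_0}\Phi\,b\cdot\operatorname{curl}v\,dx:\ v\in C_c^\infty(Q_0),\ \|\operatorname{curl}v\|\le1\Big\},\qquad b\in\mathbb R^3.
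$$

If $N(b)=0$, then $\nabla\Phi\times b=0$ in distributions. This means $b_3\varphi'=0$ and $b_2\varphi'(x_1)=b_1\varphi'(x_2)$. Differentiating gives $b_i\varphi''=0$ for every $i$, so $b=0$. Hence $N$ is a norm, and $N(b)\ge c|b|$.

*Step 2: scaling.* Let $Q\subset\Omega\setminus D$ be an open dyadic cube of side $2^{-k}$, $k\ge0$. The first $k$ digits of each coordinate are constant on $Q$. Therefore $a(x)=\text{const}-2^{-\alpha k}\Phi(2^kx)$ on $Q$. Constants integrate to zero against curls of test fields, and $\Phi$ is $\mathbb Z^3$-periodic. A change of variables gives

$$
\sup\Big\{\int_Qa\,b\cdot\operatorname{curl}v\,dx:\ v\in C_c^\infty(Q),\ \|\operatorname{curl}v\|\le1\Big\}=2^{-\alpha k}|Q|^{1/2}N(b). \tag{5.2}
$$

Let $\Omega^h$ be the union of the elements disjoint from $\overline D$. Each such element $T$ contains a dyadic cube $Q$ of side at least $ch$, and $\operatorname{curl}z_h$ equals a constant $b$ on $T$. For $v\in C_c^\infty(Q)$ we have $\mathfrak a(z,v)=0$, so the integral in (5.2) equals $\mathfrak a(z_h-z,v)$. Hence

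$$
\|\operatorname{curl}(z-z_h)\|_{L^2(T)}\ge ch^\alpha\|\operatorname{curl}z_h\|_{L^2(T)}.
$$

Summing the squares gives $e_h\ge ch^\alpha\|\operatorname{curl}z_h\|_{L^2(\Omega^h)}$. The last norm tends to $\|\operatorname{curl}z\|_{L^2(\Omega\setminus D)}$.

*Step 3: this limit is positive.* Suppose that $\operatorname{curl}z=0$ outside $D$. Put $b=\int m\,dx$, and take $v\in C_c^\infty(\Omega)$ equal to $\frac12b\times x$ on $D$. Then $\operatorname{curl}v=b$ on $D$, and

$$
|b|^2=(m,\operatorname{curl}v)=(u_0,v)=\mathfrak a(z,v)=\int_\Omega b\cdot\operatorname{curl}z\,dx=0.
$$

The last equality holds because $z\in H_0(\operatorname{curl})$. This contradicts the choice of $m$. ∎

*Proof of Theorem 5.1.* *Step 1: the target.* In $D$ we have $-\Delta z=u_0$, so $z$ is smooth there. Choose $\chi\in C_c^\infty(D)$ with $\chi=1$ on $\Omega_c$, and set

$$
q=\chi z,\qquad p=z-q,\qquad y_d=u_0-\operatorname{curl}\operatorname{curl}q.
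$$

Then $q,y_d\in C_c^\infty(D)$, the field $p$ vanishes on $\Omega_c$, and

$$
(y_d,v)=\mathfrak a(p,v)\qquad\forall v\in H_0(\operatorname{curl}). \tag{5.3}
$$

In particular, $(y_d,z)=\mathfrak a(z,p)=(u_0,p)=0$. By Galerkin orthogonality,

$$
\delta_h:=-(y_d,z_h)=\mathfrak a(z-q,z-z_h)=e_h^2-\mathfrak a(q-N_hq,z-z_h).
$$

By (3.2), the last term is at most $che_h$ in absolute value. Since $\alpha<1$, Lemma 5.2 yields

$$
\delta_h\to0,\qquad\delta_h\ge ch^{2\alpha}\quad\text{for small }h. \tag{5.4}
$$

*Step 2: the reluctivity.* To satisfy condition (a), we let the material saturate above a threshold $M(x)$. Choose $h_n\to0$ with $\sum_ne_{h_n}<\infty$, and take an everywhere finite representative $M\ge1$ of

$$
M=1+|\operatorname{curl}p|+|\operatorname{curl}z|+\sum_n|\operatorname{curl}(z-z_{h_n})|\in L^2(\Omega).
$$

Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. Define

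$$
\nu(x,s)=a(x)+(1-a(x))\,\theta\big(s/M(x)\big).
$$

This function is smooth in $s$ and constant for $s\le1$. It equals $1$ if $x\in D$ or $s\ge2M(x)$. Moreover, $\frac12\le\nu\le1$ and $0\le s\,\partial_s\nu\le\max\theta'$. These properties prove (i). We also have

$$
\nu(x,s)=a(x)\ \text{ for }s\le M(x),\qquad0\le\nu(x,s)-a(x)\le s/M(x)\ \text{ for all }s. \tag{5.5}
$$

*Step 3: the continuous problem.* Let $u\in U^{feas}$ and $y=G(u)$. Since $p$ vanishes on $\Omega_c$, we have $\langle A(y),p\rangle=(u,p)=0$. By (5.3) and (5.5),

$$
|(y_d,y)|=|\mathfrak a(y,p)-\langle A(y),p\rangle|\le\int_\Omega\frac{|\operatorname{curl}p|}{M}|\operatorname{curl}y|^2\,dx\le\|\operatorname{curl}y\|^2\le C_0\|u\|^2,
$$

with $C_0$ independent of $u$. Choose $\kappa=2C_0+1$. Then

$$
f(u)-f(0)=\tfrac12\|y\|^2-(y_d,y)+\tfrac\kappa2\|u\|^2\ge\tfrac12\|u\|^2.
$$

This proves (ii). By Corollary 3.7, $\bar u_h\to0$.

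*Step 4: the discrete problem.* Let $h=h_n$ and $0\le t\le1$. Since $|t\operatorname{curl}z_h|\le M$, it follows from (5.1), (5.5), and Lemma 3.5(i) that $-t\pi_hu_0\in U_h^{feas}$ has the discrete state $-tz_h$. Hence

$$
f_h(\bar u_h)-f_h(0)\le f_h(-t\pi_hu_0)-f_h(0)\le-t\delta_h+C_1t^2,
$$

with $C_1>0$ independent of $t$ and $n$. For large $n$ we may take $t=\delta_h/(2C_1)$. This gives

$$
\frac{\delta_h^2}{4C_1}\le f_h(0)-f_h(\bar u_h)\le(y_d,G_h(\bar u_h))\le c\|\bar u_h\|.
$$

By (5.4), $\|\bar u_{h_n}\|\ge ch_n^{4\alpha}=ch_n^\gamma$, which proves (iii). ∎

## Appendix

*Proof of Lemma 2.2.* Fix $x$ and omit it from the notation. Put $s=|\xi|$, $t=|\eta|$, and $\omega=st-\xi\cdot\eta\ge0$. Expanding gives

$$
\begin{aligned}
|\xi-\eta|^2&=(s-t)^2+2\omega,\\
(F(\xi)-F(\eta))\cdot(\xi-\eta)&=(\nu(s)s-\nu(t)t)(s-t)+(\nu(s)+\nu(t))\,\omega,\\
|F(\xi)-F(\eta)|^2&=(\nu(s)s-\nu(t)t)^2+2\nu(s)\nu(t)\,\omega.
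\end{aligned}
$$

Both inequalities follow from Assumption 2.1 by comparing these expressions term by term. ∎
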